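# Finite Termination of Nonlinear Composite Splitting on Strictly Feasible Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unrelaxed Douglas–Rachford algorithm of Briceño-Arias and Combettes for minimizing $\phi\circ f$ over a closed convex subset $D$ of a real Hilbert space. Here $f$ is continuous and convex, $\phi$ is lower semicontinuous, convex, nonnegative, and zero exactly on $]-\infty,0]$, and $f(y)<0$ for some $y\in D$. We show that the algorithm stops at an exact solution, for all such $f$ and $D$, all step sizes, and all initial points, if and only if $\phi(t)/t^2$ is unbounded as $t\downarrow0$. For $\phi=c\max\{0,\cdot\}^2$, it stops if $c>R/(4|f(y)|)$, where $R$ is the initial distance to $(y,0)$, and the constant $1/4$ is optimal. For the hard constraint $f\leqslant0$, with $f$ $\Lambda$-Lipschitzian and step size $\gamma\leqslant1/(16\Lambda)$, it stops within $6+38R/(\gamma|f(y)|)$ iterations. This is optimal up to a constant factor. For large steps, the number of iterations can be exponential in $\gamma\Lambda$.

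## 1 Introduction

This paper determines when a splitting algorithm solves the problem below exactly, in finitely many iterations. We write $\Gamma_0(\mathcal X)$ for the set of proper lower semicontinuous convex functions on $\mathcal X$.

**Problem 1.1** Let $\mathcal X$ be a real Hilbert space, let $f\colon\mathcal X\to\mathbb R$ be continuous and convex, let $D\subset\mathcal X$ be closed and convex, and let $\phi\in\Gamma_0(\mathbb R)$ satisfy $\phi(0)=0$ and $\operatorname{Argmin}\phi=\,]-\infty,0]$. Suppose that some $y\in D$ satisfies $\delta=-f(y)>0$. The task is to
$$\underset{x\in D}{\text{minimize}}\ \ \phi\big(f(x)\big).\tag{1.1}$$
The solution set is $\mathcal P=\{x\in D\mid f(x)\leqslant0\}$.

Two cases illustrate the role of the outer function $\phi$.

**Example 1.2** If $\phi=\iota_{]-\infty,0]}$, then (1.1) imposes the inequality $f(x)\leqslant0$ as a hard constraint.

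**Example 1.3** If $\phi=c\max\{0,\cdot\}^p$, with $c>0$ and $p\geqslant1$, then (1.1) penalizes its violation. For $p>1$, the objective is differentiable at every solution.

Briceño-Arias and Combettes [5, Proposition 4.9] apply Douglas–Rachford splitting to a Kuhn–Tucker operator in which $\phi$ and $f$ are separated by a scalar multiplier. Given $\gamma>0$, $z_0\in\mathcal X$, and $\xi_0\geqslant0$, the unrelaxed form of their algorithm for (1.1) is
$$\begin{array}{l}\text{for } n=0,1,\ldots\\ \left\lfloor\begin{array}{l}\xi_{n+1}\text{ is the unique }\mu\geqslant0\text{ such that }\mu=\operatorname{prox}_{\gamma\phi^*}\big(\xi_n+\gamma f(\operatorname{prox}_{\gamma\mu f}z_n)\big)\\ x_n=\operatorname{prox}_{\gamma\xi_{n+1}f}z_n\\ b_n=\operatorname{proj}_D(2x_n-z_n)\\ z_{n+1}=z_n+b_n-x_n.\end{array}\right.\end{array}\tag{1.2}$$
They prove weak convergence of $(x_n)_{n\in\mathbb N}$. We say that (1.2) *terminates* if, for some $\bar z\in\mathcal P$, $(z_n,\xi_n)=(\bar z,0)$ from some index on. The least such index is denoted by $N$. Then $x_n=b_n=\bar z$ for every $n\geqslant N$. Discarding the trivial case $(z_0,\xi_0)=(y,0)$, we set
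$$R=\sqrt{\|z_0-y\|^2+\xi_0^2}\quad\text{and}\quad\kappa=\delta/R.\tag{1.3}$$

The operator $\operatorname{prox}_{\gamma\phi\circ f}$ is also obtained from a scalar equation like the one in (1.2). One may therefore ask what is gained by separating $\phi$ from $f$. Our answer is finite termination.

- Algorithm (1.2) terminates on all instances of Problem 1.1 with a given $\phi$ if and only if $\limsup_{t\downarrow0}\phi(t)/t^2=+\infty$ (Theorem 3.5). In Example 1.3, this means $p<2$. For $p=2$, it terminates if $c>1/(4\kappa)$, and $1/4$ is optimal.
- In Example 1.2, if $f$ is $\Lambda$-Lipschitzian and $\gamma\Lambda\leqslant1/16$, then $N\leqslant6+38/(\gamma\kappa)$ (Theorem 4.1). The choice of $\gamma$ does not require $y$, $\delta$, or $R$.

The Douglas–Rachford algorithm applied directly to $\phi\circ f$ and $\iota_D$ need not terminate in Example 1.2, nor in Example 1.3 with $1<p<2$ (Remark 4.5).

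The classical finite termination theorems for proximal iterations rest on sharpness assumptions [8, 14], which generally fail in Example 1.3 for $p>1$. For the Douglas–Rachford algorithm, termination is known in various polyhedral, conic, and halfspace settings [2, 3, 6, 13, 15]. The closest result is [3, Theorem 5.4], on a hyperplane and an epigraph. By the formulas of [2, Fact 4.1], it is the case of (1.2) in which $\mathcal X$ is finite-dimensional, $D=\mathcal X$, and $\phi=\iota_{]-\infty,0]}$. It states no bound on $N$. Subgradient methods can also reach a feasible point in finitely many steps under Slater's condition [4, 7], but they do not concern (1.2). We know of no earlier termination result for (1.2) with a general set $D$ or a differentiable outer function.

A linear example suggests the mechanism. If $\mathcal X=D=\mathbb R$, $f\colon x\mapsto ax$, and $\phi=\max\{0,\cdot\}^2/(2\beta)$, the multiplier formally obeys $\xi''+\beta\xi'+a^2\xi=0$ as $\gamma\downarrow0$. When $\beta<2a$, it is forced to hit zero. Our proofs adapt two devices of oscillation theory: reduction to a geometric solution (compare [9]) and a Riccati substitution. The idea of obtaining a contradiction from positive combinations of iterates appears in [3, 15].

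Section 2 fixes notation. Section 3 characterizes the outer functions that guarantee termination. Section 4 bounds $N$ and examines the sharpness of the bound.

## 2 Notation and background

We follow the notation of [1], with $\operatorname{prox}_{0f}=\operatorname{Id}$. The normal cone operator of $D$ is $N_D$, and $B(y;R)$ is a closed ball. Bold symbols denote points of $\mathcal X\oplus\mathbb R$. The scalar equation in (1.2) has a unique solution [5, Proposition 4.1(ii)], which we assume to be computed exactly.

The assumptions on $\phi$ imply that, whenever $\xi\in\partial\phi(t)$,
$$\xi\geqslant0,\qquad\xi=0\Rightarrow t\leqslant0,\qquad\xi>0\Rightarrow t\geqslant0.\tag{2.1}$$
We measure the flatness of $\phi$ at $0$ by
$$\beta(\phi)=\inf\Big\{\beta\geqslant0\ \Big|\ \liminf_{\sigma\downarrow0}\frac{\tau(\beta,\sigma)}{\sigma}=0\Big\},\quad\text{where}\quad\tau(\beta,\sigma)=\sup_{\substack{\xi\in\partial\phi(t)\\ \xi\leqslant\sigma}}(t-\beta\xi)\geqslant0.\tag{2.2}$$

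Replacing $(f,\phi,\gamma)$ by $(\gamma f,\gamma\phi(\cdot/\gamma),1)$ leaves the iterates of (1.2) unchanged. It multiplies $\delta$, $\kappa$, $\beta(\phi)$, and the subgradients of $f$ by $\gamma$. **In all proofs we therefore take $\gamma=1$.**

We shall use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

## 3 Termination theory for nonlinear composite splitting

We first evaluate (2.2) in two cases.

**Lemma 3.1** Let $\phi$ be as in Problem 1.1.

(i) If $\limsup_{t\downarrow0}\phi(t)/t^2=+\infty$, then $\beta(\phi)=0$.

(ii) If $\phi=c\max\{0,\cdot\}^2$ with $c>0$, then $\beta(\phi)=1/(2c)$.

*Proof.* (i): Choose $t_i\downarrow0$ and $M_i\to+\infty$ such that $\phi(t_i)\geqslant M_it_i^2$ and $M_it_i\to0$. Set $\sigma_i=M_it_i/2$. If $\xi\in\partial\phi(t)$ and $t\geqslant t_i$, then $\xi\geqslant\phi(t)/t\geqslant\phi(t_i)/t_i>\sigma_i$. Hence $\tau(0,\sigma_i)/\sigma_i\leqslant t_i/\sigma_i\to0$.

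(ii): Here $\tau(\beta,\sigma)=\sigma\max\{0,1/(2c)-\beta\}$. ∎

For the iterates of (1.2) with $\gamma=1$, set
$$w_{n+1}=z_n-x_n,\qquad v_n=2x_n-z_n-b_n,\qquad t_{n+1}=f(x_n)+\xi_n-\xi_{n+1}.\tag{3.1}$$
Then there exists $u_{n+1}\in\partial f(x_n)$ such that
$$\begin{gathered}w_{n+1}=\xi_{n+1}u_{n+1},\qquad v_n\in N_Db_n,\qquad\xi_{n+1}\in\partial\phi(t_{n+1}),\\ b_n=z_{n+1}-w_{n+1},\qquad z_n-z_{n+1}=x_n-b_n=w_{n+1}+v_n.\end{gathered}\tag{3.2}$$
We write $\boldsymbol z_n=(z_n,\xi_n)$ and $\boldsymbol w_n=(w_n,\xi_n)$.

**Proposition 3.2** In the setting of Problem 1.1, with $\gamma=1$, the following hold:

(i) For every $n\in\mathbb N$, $x_n\in B(y;R)$ and $\xi_n\leqslant R$.

(ii) For every $n\geqslant1$, $\|v_n\|\leqslant\|w_n\|+2\|w_{n+1}\|$.

(iii) $\sum_n\xi_n<+\infty$, $(u_n)$ is bounded, and $(z_n)$, $(x_n)$, $(b_n)$ converge strongly to a point $\bar z\in\mathcal P$.

Now translate so that $\bar z=0$, let $\Lambda\geqslant\sup_n\|u_n\|$, and set $r_n=\|\boldsymbol z_n\|$, $s_n=\sum_{j\geqslant n}\xi_j$, and $\boldsymbol s_n=\sum_{j\geqslant n}\boldsymbol w_j$. Then:

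(iv) $(r_n)$ is decreasing, $\|y\|\leqslant R$, and $\kappa s_{n+1}\leqslant r_n$. For $n\geqslant1$, $\|z_n\|\leqslant\Lambda(\xi_n+4s_{n+1})$.

(v) For every $n\geqslant1$,
$$\tfrac12r_n^2\leqslant\langle\boldsymbol s_n,\boldsymbol z_n\rangle-\langle\boldsymbol s_{n+1},\boldsymbol z_{n-1}\rangle+t_ns_{n+1}.\tag{3.3}$$

*Proof.* Let $x\in\mathcal X$, $b\in D$, and $j\in\mathbb N$. By (3.2),
$$\begin{aligned}\xi_{j+1}f(x)&\geqslant\xi_{j+1}f(x_j)+\langle w_{j+1},x-x_j\rangle+\langle v_j,b-b_j\rangle\\&=\xi_{j+1}f(x_j)+\langle w_{j+1},x-b\rangle+\langle z_j-z_{j+1},b-z_{j+1}\rangle.\end{aligned}$$
By (2.1), $\xi_{j+1}f(x_j)\geqslant\xi_{j+1}(\xi_{j+1}-\xi_j)$. Hence
$$\langle\boldsymbol z_j-\boldsymbol z_{j+1},(b,0)-\boldsymbol z_{j+1}\rangle\leqslant\xi_{j+1}f(x)-\langle w_{j+1},x-b\rangle.\tag{3.4}$$
Equivalently,
$$\|\boldsymbol z_{j+1}-(b,0)\|^2+\|\boldsymbol z_j-\boldsymbol z_{j+1}\|^2\leqslant\|\boldsymbol z_j-(b,0)\|^2+2\xi_{j+1}f(x)-2\langle w_{j+1},x-b\rangle.\tag{3.5}$$
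With $R_j=\|\boldsymbol z_j-(y,0)\|$, the choice $x=b=y$ gives
$$R_{j+1}^2+2\delta\xi_{j+1}\leqslant R_j^2.\tag{3.6}$$

(i): By (3.6), $\xi_n\leqslant R_n\leqslant R$. Moreover, $\langle w_{n+1},x_n-y\rangle\geqslant\xi_{n+1}f(x_n)\geqslant\xi_{n+1}(\xi_{n+1}-\xi_n)$. This says that $\langle\boldsymbol z_n-(x_n,\xi_{n+1}),(x_n-y,\xi_{n+1})\rangle\geqslant0$, so $\|x_n-y\|\leqslant R_n$.

(ii): Since $b_{n-1}\in D$, we have $\|v_n\|\leqslant\|2x_n-z_n-b_{n-1}\|=\|w_n-2w_{n+1}\|$.

(iii): Summability of $(\xi_n)$ follows from (3.6). Take $\varrho>0$ such that $f\leqslant0$ on $B(y;\varrho)$. If $w_{j+1}\neq0$, apply (3.5) with $b=y$ and $x=y+\varrho w_{j+1}/\|w_{j+1}\|$. This gives $2\varrho\|w_{j+1}\|\leqslant R_j^2-R_{j+1}^2$, so $\sum_n\|w_n\|<+\infty$. By (ii) and (3.2),
$$(\forall n\geqslant1)\quad\|z_n-z_{n+1}\|\leqslant\|w_n\|+3\|w_{n+1}\|.\tag{3.7}$$
Thus $(z_n)$, $(x_n)$, and $(b_n)$ have a common limit $\bar z\in D$. Since $\xi_n\to0$ and $t_n\to f(\bar z)$, we obtain $0\in\partial\phi(f(\bar z))$, that is, $f(\bar z)\leqslant0$. Finally, $\partial f$ is bounded near $\bar z$.

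(iv): Monotonicity follows from (3.5) with $x=b=0$. Set $R_\infty=\lim R_n=\|y\|\leqslant R$. Summing (3.6) gives $2\delta s_{n+1}\leqslant R_n^2-R_\infty^2\leqslant2Rr_n$. Summing (3.7) gives the last assertion.

(v): Apply (3.4) with $(x,b)=(x_{n-1},b_{n-1})$. Since $(b_{n-1},0)=\boldsymbol z_n-\boldsymbol w_n$, it reads
$$\langle\boldsymbol z_j-\boldsymbol z_{j+1},\boldsymbol z_n-\boldsymbol w_n-\boldsymbol z_{j+1}\rangle\leqslant\langle\boldsymbol w_{j+1},\boldsymbol z_n-\boldsymbol z_{n-1}\rangle+t_n\xi_{j+1}.$$
Sum over $j\geqslant n$, and use $\langle\boldsymbol z_j-\boldsymbol z_{j+1},\boldsymbol z_{j+1}\rangle\leqslant(r_j^2-r_{j+1}^2)/2$. We obtain
$$r_n^2-\langle\boldsymbol z_n,\boldsymbol w_n\rangle-\tfrac12r_n^2\leqslant\langle\boldsymbol s_{n+1},\boldsymbol z_n-\boldsymbol z_{n-1}\rangle+t_ns_{n+1},$$
which is (3.3). ∎

The next result is the core of the paper. Its proof magnifies a nonterminating orbit near its limit and extracts from it a geometric sequence, which cannot exist below critical damping.

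**Proposition 3.3** In the setting of Problem 1.1, suppose that $\beta(\phi)<2\kappa$. Then (1.2) terminates, for every $\gamma>0$.

*Proof.* We use the notation of Proposition 3.2. Suppose that (1.2) does not terminate. Then $r_n>0$ for every $n$, and Proposition 3.2(iv) gives
$$(\forall n\geqslant1)\quad\frac{r_n}{1+4\Lambda}\leqslant s_n\leqslant\Big(1+\frac1\kappa\Big)r_n.\tag{3.8}$$
Choose $\beta\in[0,2\kappa[$ and $\sigma_i\downarrow0$ such that $\tau_i=\tau(\beta,\sigma_i)$ satisfies $\tau_i/\sigma_i\to0$. We may assume that $\sigma_i<r_1$. Let $n_i$ be the last index with $r_{n_i}>\sigma_i$, and set $\rho_i=r_{n_i}$. Then $n_i\to+\infty$ and $\tau_i/\rho_i\to0$. For $n>n_i$, we have $\xi_n\leqslant r_n\leqslant\sigma_i$, so
$$(\forall n>n_i)\quad t_n\leqslant\beta\xi_n+\tau_i.\tag{3.9}$$

*Step 1: Geometric decay.* Let $a\geqslant n_i$ and $h\geqslant1$. We have
$$\sum_{n=a+1}^{a+h}\big(\langle\boldsymbol s_n,\boldsymbol z_n\rangle-\langle\boldsymbol s_{n+1},\boldsymbol z_{n-1}\rangle\big)=\sum_{n=a+1}^{a+h}\langle\boldsymbol w_n+\boldsymbol w_{n+1},\boldsymbol z_n\rangle+\langle\boldsymbol s_{a+h+2},\boldsymbol z_{a+h}\rangle-\langle\boldsymbol s_{a+2},\boldsymbol z_a\rangle.$$
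Since $\|\boldsymbol w_n\|\leqslant(1+\Lambda)\xi_n$, this is at most $4(1+\Lambda)s_{a+1}r_a$. Thus (3.3), (3.9), and Proposition 3.2(iv) yield
$$\frac h2r_{a+h}^2\leqslant\Big(\frac{4(1+\Lambda)}{\kappa}+\frac{\beta}{\kappa^2}\Big)r_a^2+\frac{h\tau_ir_a}{\kappa}.$$
We can therefore fix $h$, independently of $i$ and $a$, such that
$$r_{a+h}^2\leqslant r_a^2/4+2\tau_ir_a/\kappa.\tag{3.10}$$

*Step 2: A limit sequence.* By a diagonal extraction, we may assume that, for every $k\in\mathbb N$,
$$\rho_i^{-1}\big(z_{n_i+k},w_{n_i+k},\xi_{n_i+k},r_{n_i+k},s_{n_i+k}\big)\rightharpoonup\big(\hat z_k,\hat w_k,\hat\xi_k,\hat r_k,\hat s_k\big).$$
Then $\hat r_0=1$ and, by (3.10), $\hat r_{k+h}\leqslant\hat r_k/2$. By (3.8), $\hat s_0>0$, and there is an integer $\ell\geqslant1$ such that $\hat s_{k+\ell}\leqslant\hat s_k/2$ for all $k$. Since $\hat s_k-\hat s_{k+1}=\hat\xi_k$, we conclude that, for every $k$,
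$$\hat\xi_k\geqslant0,\quad\hat s_k=\sum_{j\geqslant k}\hat\xi_j<+\infty,\quad\hat s_{k+\ell}\leqslant\tfrac12\hat s_k,\quad\|\hat w_k\|\leqslant\Lambda\hat\xi_k,\quad\|\hat z_k\|\leqslant4\Lambda\hat s_k.\tag{3.11}$$
Introduce the closed convex cones
$$K_1=\{(w,\xi)\in\mathcal X\times[0,+\infty[\ \mid(\forall x\in\mathcal X)\ \langle w,x\rangle\leqslant\xi f(x)\},\qquad K_2=N_D0.$$
For fixed $x\in\mathcal X$ and $b\in D$, (3.2) gives
$$\langle w_n,x\rangle-\xi_nf(x)\leqslant\xi_n\big(\Lambda\|x_{n-1}\|+\xi_{n-1}\big)\quad\text{and}\quad\langle v_n,b\rangle\leqslant\|v_n\|\,\|b_n\|.$$
Take $n=n_i+k$ and divide by $\rho_i$. The right-hand sides tend to $0$, because $\xi_n/\rho_i$ and $v_n/\rho_i$ are bounded. Hence
$$(\hat w_k,\hat\xi_k)\in K_1\quad\text{and}\quad\hat z_k-\hat z_{k+1}-\hat w_{k+1}\in K_2.\tag{3.12}$$
Next, let $(w,\xi)\in K_1$ and $v\in K_2$. For $n\geqslant n_i$, (3.9) gives
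$$\langle w,x_n\rangle\leqslant\xi f(x_n)\leqslant\xi\big((1+\beta)\xi_{n+1}-\xi_n+\tau_i\big)\quad\text{and}\quad\langle v,b_{n-1}\rangle\leqslant0.$$
In the limit, for all $(w,\xi)\in K_1$ and $v\in K_2$,
$$\langle w,\hat z_k-\hat w_{k+1}\rangle\leqslant\xi\big((1+\beta)\hat\xi_{k+1}-\hat\xi_k\big)\quad\text{and}\quad\langle v,\hat z_k-\hat w_k\rangle\leqslant0.\tag{3.13}$$

*Step 3: An eigenvector of the shift.* We argue as in the fixed point proof of the Krein–Rutman theorem [10]. Let $\mathcal C$ be the set of all sequences $\omega=(\hat z_k,\hat w_k,\hat\xi_k)_{k\in\mathbb N}$ that satisfy (3.11)–(3.13) for every $k$. It is a convex cone, invariant under the left shift $T$. By Step 2, $\mathcal C_1=\{\omega\in\mathcal C\mid\hat s_0(\omega)=1\}$ is nonempty.

On $\mathcal C_1$, we have $\hat s_k=1-\sum_{j<k}\hat\xi_j$. Conversely, for this expression, the conditions $\hat\xi_k\geqslant0$ and $0\leqslant\hat s_{k+\ell}\leqslant\hat s_k/2$ force $\sum_j\hat\xi_j=1$. So $\mathcal C_1$ is defined by conditions that are closed in the product of the weak topologies. Its coordinates are bounded, and it is therefore compact.

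The map $\omega\mapsto(\omega+T\omega)/(1+\hat s_1(\omega))$ sends $\mathcal C_1$ continuously to itself. It has a fixed point $\omega$, which satisfies $T\omega=\lambda\omega$ with $\lambda=\hat s_1(\omega)\geqslant0$. By (3.11), $\lambda^\ell\leqslant1/2$. Hence $\omega=(\lambda^k(z,w,\xi))_{k\in\mathbb N}$, where $\xi=1-\lambda>0$.

*Step 4: The contradiction.* Set $v=(1-\lambda)z-\lambda w$. By (3.12), $(w,\xi)\in K_1$ and $v\in K_2$. So (3.13) gives
$$\langle w,z-\lambda w\rangle\leqslant\xi^2\big((1+\beta)\lambda-1\big)\quad\text{and}\quad\langle(1-\lambda)z-\lambda w,z-w\rangle\leqslant0.$$
When these inequalities are added, all the terms containing $w$ cancel, leaving
$$(1-\lambda)\big(\|z\|^2+\xi^2\big)\leqslant\beta\lambda\xi^2.\tag{3.14}$$
In particular, $\lambda>0$. On the other hand, $(1-\lambda)\langle z,y\rangle=\langle v,y\rangle+\lambda\langle w,y\rangle\leqslant-\lambda\xi\delta$. Since $\|y\|\leqslant R$, it follows that $(1-\lambda)\|z\|\geqslant\kappa\lambda\xi$. The left-hand side of (3.14) is thus at least $2(1-\lambda)\|z\|\xi\geqslant2\kappa\lambda\xi^2$. This contradicts $\beta<2\kappa$. ∎

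A one-dimensional instance supplies the converse.

**Example 3.4** Suppose that, for some $a>0$ and $\sigma>0$,
$$\big[\,\xi\in\partial\phi(t)\ \text{ and }\ 0<\xi\leqslant\sigma\,\big]\ \Rightarrow\ t\geqslant2a\xi.\tag{3.15}$$
Take $\mathcal X=D=\mathbb R$, $f\colon x\mapsto ax$, $\gamma=1$, $\xi_0=0$, and $0<z_0\leqslant\sigma/(1+a)$. Then $x_n\notin\mathcal P$ for every $n$.

Indeed, (1.2) becomes
$$z_{n+1}=x_n=z_n-a\xi_{n+1},\qquad(1+a^2)\xi_{n+1}+t_{n+1}=\xi_n+az_n.$$
Assume that $0<z_n\leqslant z_0$ and $\xi_n\leqslant z_n$. By (2.1), $0<\xi_{n+1}\leqslant(1+a)z_n\leqslant\sigma$. Then (3.15) gives $(1+a)^2\xi_{n+1}\leqslant(1+a)z_n$. Hence $0<\xi_{n+1}\leqslant z_{n+1}\leqslant z_0$, and induction gives $x_n>0$ for every $n$.

We can now state the main result.

**Theorem 3.5** Let $\phi$ be as in Problem 1.1. Then the following hold:

(i) If $\limsup_{t\downarrow0}\phi(t)/t^2=+\infty$, then (1.2) terminates for every instance of Problem 1.1, every $\gamma>0$, and every $(z_0,\xi_0)\in\mathcal X\times[0,+\infty[$.

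(ii) Otherwise, for every $\gamma>0$, there is an instance with $\mathcal X=D=\mathbb R$ and $f$ linear, and an initial point, for which no $x_n$ is a solution.

(iii) If $\phi=c\max\{0,\cdot\}^2$ and $c>1/(4\kappa)$, then (1.2) terminates for every $\gamma>0$. The constant $1/4$ cannot be decreased.

*Proof.* (i): Combine Lemma 3.1(i) and Proposition 3.3.

(ii): There exist $c>0$ and $\theta>0$ such that $\phi(t)\leqslant ct^2$ on $[0,\theta]$. Let $\xi\in\partial\phi(t)$ with $0<\xi\leqslant2c\theta$. If $t<\xi/(4c)$, then $s=\xi/(2c)\leqslant\theta$ satisfies $\phi(s)\geqslant\xi(s-t)>cs^2$, which is impossible. Thus (3.15) holds with $a=1/(8c)$ and $\sigma=2c\theta$, and Example 3.4 applies.

(iii): The first claim follows from Lemma 3.1(ii) and Proposition 3.3. For the second, (3.15) holds with $a=1/(4c)$. In Example 3.4, every $y<0$ is strictly feasible, and $\kappa=a|y|/(z_0+|y|)\to a$ as $y\to-\infty$. So $c\kappa$ can be arbitrarily close to $1/4$ without termination. ∎

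**Remark 3.6** Proposition 3.3 extends to the minimization of $\phi\circ f+g$, where $g\in\Gamma_0(\mathcal X)$ has $\operatorname{Argmin}g=D$ and $g\geqslant\min g+\varepsilon\operatorname{dist}(\cdot,D)$ for some $\varepsilon>0$. Here $\operatorname{prox}_{\gamma g}$ replaces $\operatorname{proj}_D$ in (1.2).

Indeed, with $\gamma=1$, $v_j\in\partial g(b_j)$ still gives $\langle v_j,b-b_j\rangle\leqslant0$ for $b\in D$. So (3.5) and (3.6) hold, $w_n\to0$, and $z_n-z_{n+1}\to0$. Hence $v_n\to0$. Since $b_n\notin D$ implies $\|v_n\|\geqslant\varepsilon$, eventually $b_n=\operatorname{proj}_D(2x_n-z_n)$. The tail of the sequence is therefore generated by (1.2), with a value of $\kappa$ that is no smaller.

## 4 Iteration bounds

The proof of Proposition 3.3 gives no estimate of $N$. For moderate step sizes, (3.3) leads to a Riccati inequality, and hence to an explicit bound.

**Theorem 4.1** In the setting of Problem 1.1, suppose that the subgradients of $f$ on $B(y;R)$ have norm at most $\Lambda$, that $\gamma\Lambda\leqslant1/16$, and that
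$$\big[\,\xi\in\partial\phi(t)\ \text{ and }\ \xi\leqslant R\,\big]\ \Rightarrow\ t\leqslant\kappa\xi/16.\tag{4.1}$$
Then (1.2) terminates, and
$$N\leqslant6+\frac{38}{\gamma\kappa}=6+\frac{38R}{\gamma\delta}.\tag{4.2}$$
Condition (4.1) always holds in Example 1.2. In Example 1.3, it holds if $p=1$ and $c>R$, or if $p=2$ and $c\geqslant8/\kappa$.

*Proof.* The last assertions are immediate. We use the notation of Proposition 3.2. By item (i) there, we may take $\Lambda=1/16$, and $t_n\leqslant\kappa\xi_n/16$ for $n\geqslant1$.

Let $K\geqslant3$ be an index such that $\xi_K>0$. It suffices to prove that $K\leqslant5+38/\kappa$, because $s_n=0$ implies $r_n=0$ for $n\geqslant1$. Set
$$\boldsymbol a_n=\frac{\boldsymbol s_n}{s_n}\quad(1\leqslant n\leqslant K),\qquad q_n=\frac{r_n}{s_{n+1}},\quad G_n=\frac{\langle\boldsymbol a_{n+2},\boldsymbol z_n\rangle}{s_{n+1}}\quad(0\leqslant n\leqslant K-2).$$
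The real component of $\boldsymbol a_n$ is $1$, and its component in $\mathcal X$ has norm at most $1/16$. Therefore
$$q_n\geqslant\kappa,\qquad G_n\geqslant-q_n/16,\qquad G_n^2\leqslant17q_n^2/16.\tag{4.3}$$

*Step 1: $q_n\leqslant3$ for $1\leqslant n\leqslant K-2$.* Suppose that $n\geqslant1$ and $\xi_{n+2}>0$, so that $t_{n+2}\geqslant0$. We have $x_{n+1}-x_n=-v_n-w_{n+2}$ and $\langle u_{n+2},w_{n+2}\rangle\geqslant0$. Proposition 3.2(ii) then yields
$$\begin{aligned}\xi_{n+2}-\xi_{n+1}&\leqslant f(x_{n+1})\leqslant f(x_n)+\langle u_{n+2},x_{n+1}-x_n\rangle\leqslant f(x_n)+\Lambda\|v_n\|\\&\leqslant(1+\kappa/16)\xi_{n+1}-\xi_n+\Lambda^2(\xi_n+2\xi_{n+1}).\end{aligned}$$
Thus
$$(1-\Lambda^2)\xi_n<(2+2\Lambda^2+\kappa/16)\,\xi_{n+1}.\tag{4.4}$$
In particular, $\xi_{n+1}>0$. By backward induction, (4.4) holds for $1\leqslant n\leqslant K-2$. For these indices, Proposition 3.2(iv) and $\kappa\leqslant q_n$ give
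$$q_n\leqslant\frac{17}{16}\,\frac{\xi_n}{\xi_{n+1}}+\frac14\leqslant\frac{16}{15}\Big(2+\frac1{128}+\frac{q_n}{16}\Big)+\frac14.$$
Hence $q_n\leqslant3$.

*Step 2: A Riccati inequality.* Let $1\leqslant n\leqslant K-2$. The vector
$$s_n(\boldsymbol a_n-\boldsymbol a_{n+2})=(\boldsymbol w_n-\xi_n\boldsymbol a_{n+2})+(\boldsymbol w_{n+1}-\xi_{n+1}\boldsymbol a_{n+2})$$
has real component $0$ and norm at most $2\Lambda(\xi_n+\xi_{n+1})$. Since $2\xi_n\|z_n\|\leqslant r_n^2$ and $\xi_{n+1}\leqslant r_n$, its scalar product with $\boldsymbol z_n$ is at most $3\Lambda r_n^2$. Moreover, $t_ns_{n+1}\leqslant\xi_n\kappa s_{n+1}/16\leqslant r_n^2/16$. Dividing (3.3) by $s_ns_{n+1}$ and using $s_n\leqslant(1+q_n)s_{n+1}\leqslant4s_{n+1}$, we obtain
$$G_n-G_{n-1}\geqslant\Big(\frac12-\frac3{16}-\frac1{16}\Big)\frac{r_n^2}{s_ns_{n+1}}\geqslant\frac{q_n^2}{16}.\tag{4.5}$$

*Step 3: Counting.* Since $(G_n)$ is increasing, $\{1,\ldots,K-2\}$ splits into three intervals of integers.

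- The interval where $G_n<-\kappa/16$. Set $h_n=-16G_n\in\,]\kappa,q_n]$. For consecutive indices, (4.5) gives $h_{n-1}\geqslant h_n+h_n^2$. So $1/h_n-1/h_{n-1}\geqslant1/(1+h_n)\geqslant1/4$, and there are at most $1+4/\kappa$ indices.
- The interval where $-\kappa/16\leqslant G_n\leqslant\kappa$. The increments are at least $\kappa^2/16$, so there are at most $1+17/\kappa$ indices.
- The interval where $G_n>\kappa$. For consecutive indices, (4.3) and (4.5) give $1/G_{n-1}-1/G_n\geqslant(G_n-G_{n-1})/G_n^2\geqslant1/17$. There are at most $1+17/\kappa$ indices.

Altogether, $K-2\leqslant3+38/\kappa$. ∎

The next two examples show that (4.2) has the right order. We do not know the best constant.

**Example 4.2** Take $\mathcal X=D=\mathbb R$, $f\colon x\mapsto ax$ with $a>0$, $\phi=\iota_{]-\infty,0]}$, $\xi_0=0$, and $z_0>0$. As long as the multiplier stays positive, (1.2) gives $z_n+\mathrm i\xi_n=(1-\mathrm i\gamma a)^{-n}z_0$. Hence $N\geqslant\pi/\arctan(\gamma a)\geqslant\pi/(\gamma a)$. Since $\kappa\to a$ as $y\to-\infty$, the constant $38$ cannot be replaced by one smaller than $\pi$.

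**Example 4.3** With $\gamma=1/(16\Lambda)$, (4.2) reads $N=O(1+\Lambda R/\delta)$. This order cannot be improved by a method that starts at $0$ and keeps its queries and output in the span of the previous answers of $\operatorname{proj}_D$ and $(\operatorname{prox}_{\mu f})_{\mu>0}$.

To see this, we use the standard chain construction (see [12]). In $\mathbb R^{2m}$, set
$$U=\{\alpha\mid\alpha_1=1,\ \alpha_{2i}=\alpha_{2i+1}\ (1\leqslant i<m)\},\qquad D=\{\alpha\mid\alpha_{2i-1}=\alpha_{2i}\ (1\leqslant i\leqslant m)\}.$$
Let $f=\operatorname{dist}(\cdot,U)-(2m)^{-1/2}$, $y=(1,\ldots,1)$, and $(z_0,\xi_0)=(0,0)$. Then $\Lambda=1$ and $\Lambda R/\delta=2m$.

If $\alpha\in D$ and $\alpha_{2m}=0$, then $(1-\alpha_1)+\sum_{i<m}(\alpha_{2i}-\alpha_{2i+1})=1$. By Cauchy–Schwarz, $\operatorname{dist}(\alpha,U)^2\geqslant1/(2m-1)$, so $f(\alpha)>0$. Since $\operatorname{prox}_{\mu f}\alpha$ lies between $\alpha$ and $\operatorname{proj}_U\alpha$, each query reaches at most one new coordinate, even if it returns $\operatorname{prox}_{\mu f}\alpha$ for all $\mu$. At least $\Lambda R/\delta$ queries are therefore required.

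Some restriction on $\gamma\Lambda$ is needed in Theorem 4.1, although none is needed for termination.

**Proposition 4.4** For every integer $m\geqslant1$, there is a finite-dimensional instance of Example 1.2, with $D$ and $f$ polyhedral and $f$ $\Lambda$-Lipschitzian, and an initial point, such that
$$\gamma=1,\qquad1\leqslant\Lambda\leqslant5m,\qquad\Lambda R/\delta\leqslant2,\qquad\text{and}\qquad N\geqslant2^m.$$

*Proof.* Set $K=2^m$ and $\mu=2m+1$. We use the familiar factorization of the triangular sign matrix with logarithmic norm (compare [11]).

Label the leaves of the complete binary tree of depth $m$ by $0,\ldots,K-1$, from left to right. Take an orthonormal family consisting of $e$, $e_0$, and a pair $(e_\nu,e_\nu')$ for each internal node $\nu$. For an ancestor $\nu$ of the leaf $k$, let $(p_{k,\nu},h_{k,\nu})$ be $(e_\nu,e'_\nu)$ if $k$ lies in the left subtree of $\nu$, and $(e'_\nu,-e_\nu)$ otherwise. Set
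$$p_k=\frac{e_0+\sum_\nu p_{k,\nu}}{\sqrt{m+1}}\quad\text{and}\quad g_k=\mu e+2\sqrt{m+1}\sum_\nu h_{k,\nu}.$$
Then
$$0<\langle p_j,p_k\rangle\leqslant1,\qquad\langle g_j,p_k\rangle=2\operatorname{sign}(k-j),\qquad\|g_k\|\leqslant\Lambda:=\sqrt2\,\mu\leqslant5m.$$

For small $\varepsilon>0$ and $0\leqslant k\leqslant K-1$, set $\xi_k=\varepsilon^k$ and $z_k=\varepsilon^kp_k+\mu\varepsilon^{k+1}(1-\varepsilon)^{-1}e$. For $0\leqslant k\leqslant K-2$, set
$$\begin{aligned}x_k&=z_k-\xi_{k+1}g_k=\varepsilon^k\big(p_k+O(\varepsilon)\big),\\ b_k&=z_{k+1}-\xi_{k+1}g_k=\varepsilon^{k+1}\big(p_{k+1}-g_k+O(\varepsilon)\big),\\ v_k&=2x_k-z_k-b_k=\varepsilon^k\big(p_k+O(\varepsilon)\big),\end{aligned}$$
and $F_k=\xi_{k+1}-\xi_k$. Note that $\langle v_k,e\rangle=0$. With $j$ ranging over $\{0,\ldots,K-2\}$, define
$$f=\max_j\big(F_j+\langle g_j,\cdot-x_j\rangle\big)\quad\text{and}\quad D=\{b\mid(\forall j)\ \langle v_j,b-b_j\rangle\leqslant0\}.$$
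For $j\neq k$, we have
$$F_j+\langle g_j,x_k-x_j\rangle-F_k=-\varepsilon^{\min\{j,k\}}\big(1+O(\varepsilon)\big)$$
and
$$\langle v_j,b_k-b_j\rangle=\begin{cases}\varepsilon^{j+k+1}\big(\langle p_j,p_{k+1}\rangle-2+O(\varepsilon)\big),&\text{if }k<j;\\-\varepsilon^{2j+1}\big(\langle p_j,p_{j+1}\rangle+O(\varepsilon)\big),&\text{if }k>j.\end{cases}$$
All these quantities are negative for small $\varepsilon$. Hence $f(x_k)=F_k$, $g_k\in\partial f(x_k)$, $b_k\in D$, and $v_k\in N_Db_k$. The points just defined are therefore the iterates of (1.2). Since $\xi_{K-1}>0$, we get $N\geqslant K$.

Finally, for $s>0$, the point $y=b_0-se$ lies in $D$ and $f(y)=f(b_0)-\mu s$. Thus $\Lambda R/\delta\to\sqrt2$ as $s\to+\infty$. ∎

**Remark 4.5** The separation of $\phi$ from $f$ is essential in Theorem 3.5(i). Consider instead the Douglas–Rachford algorithm for $\phi\circ f$ and $\iota_D$:
$$x_n=\operatorname{prox}_{\gamma\phi\circ f}z_n,\qquad z_{n+1}=z_n+\operatorname{proj}_D(2x_n-z_n)-x_n.\tag{4.6}$$

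(i) In Example 1.3, take $1<p<2$ and $D=\mathcal X$. Then $z_{n+1}=\operatorname{prox}_{\gamma\phi\circ f}z_n$. Since $\partial(\phi\circ f)=\{0\}$ on $\mathcal P$, $z_{n+1}\in\mathcal P$ forces $z_{n+1}=z_n$. So (4.6) never reaches $\mathcal P$ from outside, whereas (1.2) always terminates.

(ii) In Example 1.2, take $\mathcal X=\mathbb R^2$, $f=\|\cdot+(1,0)\|-1$, and $D=B((0,-1);1)$. The point $y=(-1/2,-1/2)$ is strictly feasible. On the sector
$$Q=\{(\alpha,\theta\alpha)\mid0<\alpha\leqslant\alpha_0,\ 3/4\leqslant\theta\leqslant5/4\},$$
a Taylor expansion of the two projections shows that one step of (4.6) is
$$(\alpha,\theta\alpha)\mapsto\tfrac12\alpha^2\big(2\theta-\theta^2,\ 2\theta-1\big)+O(\alpha^3).$$
For small $\alpha_0$, the new first coordinate lies in $]0,\alpha[$. The new slope is $8/15+O(\alpha)<3/4$ when $\theta=3/4$, and $8/5+O(\alpha)>5/4$ when $\theta=5/4$. So the image of a path crossing $Q$ from one bounding ray to the other contains a subpath of the same kind. By nested compact intervals, some orbit stays in $Q$ forever. Along it, $z_n$ and $x_n$ have positive second coordinates and never belong to $D$. Thus (4.6) does not terminate, whereas (1.2) does.

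## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[2] H. H. Bauschke and M. N. Dao, On the finite convergence of the Douglas–Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces, arXiv:1604.04657.

[3] H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, On Slater's condition and finite convergence of the Douglas–Rachford algorithm, arXiv:1504.06969.

[4] H. H. Bauschke and T. T. Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265.

[5] L. M. Briceño-Arias and P. L. Combettes, A perturbation framework for convex minimization and monotone inclusion problems with nonlinear compositions, arXiv:2111.11421. Statement numbers refer to the preliminary version, which treats the minimization of $\phi\circ f+g\circ L$.

[6] M. N. Dao, M. Dressler, H. Liao, and V. Roshchina, Douglas–Rachford is the best projection method, arXiv:2310.17077.

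[7] A. R. De Pierro and A. N. Iusem, A finitely convergent "row-action" method for the convex feasibility problem, *Appl. Math. Optim.*, vol. 17, 1988.

[8] M. C. Ferris, Finite termination of the proximal point algorithm, *Math. Programming*, vol. 50, 1991.

[9] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

[10] M. G. Krein and M. A. Rutman, Linear operators leaving invariant a cone in a Banach space, *Uspekhi Mat. Nauk*, vol. 3, 1948.

[11] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.*, vol. 34, 1970.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] J. Peña, J. C. Vera, and L. F. Zuluaga, Linear convergence of the Douglas–Rachford algorithm via a generic error bound condition, arXiv:2111.06071.

[14] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, vol. 14, 1976.

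[15] J. E. Spingarn, A primal-dual projection method for solving systems of linear inequalities, *Linear Algebra Appl.*, vol. 65, 1985.
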